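# Local self-assembly of generic band-limited densities on a ring via a fixed interaction kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density of a large swarm on a ring can be regulated by measuring it and modulating the interaction kernel in response. We ask whether a kernel that never changes can do the same job. We consider the full nonlinear mean-field equation and a positive target density that is a trigonometric polynomial satisfying an explicit generic condition. For every such target, we construct a bounded, time-independent pairwise kernel that makes the set of its rotations Lyapunov stable. Every initial density in a Sobolev neighborhood of this set, apart from a meager subset, converges to it. The kernel sustains short waves that grow only when the shape of the swarm is wrong, and the mean drift of these waves corrects the error. We also show that, among the kernels of our class that hold the target at rest, none attracts all nearby densities, and no reciprocal or purely repulsive one attracts a dense set of them.

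## I. Introduction

In mean-field models of large-scale multi-agent systems, the velocity of an agent is the average of a pairwise kernel over the population, and the density obeys a nonlocal continuity equation. Density control aims to bring this density to a prescribed profile. The usual approaches add an external velocity computed from the measured density [2], [3], or let each agent compare the local density with the target value at its own position [4].

An alternative is to act on the interactions. Agrachev and Letrouit [5] proved that finitely many agents can be steered by switching between generic many-body interaction laws. Goncharova, Pogodaev, and Staritsyn [6] gave a rank condition for the local control of finitely many observables of a nonlocal continuity equation.

The closest work to ours is that of Zkhary and Boldini [1], who regulate a swarm on a ring in two stages. They first select an *equilibrium kernel*, whose Fourier support is disjoint from that of the target. They then modulate it through a feedback designed on a linearized Fourier truncation. They observe that there are infinitely many equilibrium kernels, and they identify centralization as a limitation of their controller.

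These two observations suggest a question: **can the equilibrium kernel be chosen so that no modulation is needed?** Each agent would then apply one fixed rule to the relative positions of the others, with no density estimate, clock, or common origin.

Fixed potentials have been designed to assemble lattices and finite point configurations [7], [8], and to select the instabilities of spherical shells [9]. Kernels can also be inferred from observed steady states [10]. For positive densities on a ring, however, there is an immediate difficulty. An equilibrium kernel does not respond to any Fourier mode of the target, so the target lies in a continuum of equilibria. To our knowledge, no earlier construction makes a prescribed member of this continuum attracting.

We select the target by making all nearby equilibria of a different shape unstable, and by arranging that each instability pushes the swarm back. Several ingredients have precedents:

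- Loss of stability along a manifold of equilibria is known as bifurcation without parameters [11].
- Adaptation laws that tune a system to its stability threshold appear in [12].
- Mean transport by a wave is the classical Stokes drift [13].
- Our reduced equations are a damped version of a generalized Toda system [14].

The new step is to realize such a mechanism, in all shape variables at once, with one pairwise kernel and no internal states.

This paper makes three contributions.

1. We show that an equilibrium kernel can attract at best a generic set of the densities near a non-uniform target. To do so, it must be non-reciprocal and have an attractive mode (Proposition 1).
2. For each positive trigonometric polynomial of degree $d$ that satisfies the generic condition (4), we construct an equilibrium kernel with $2d$ marginally stable waves whose drifts oppose the gradients of their growth rates (Lemma 3).
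3. For the untruncated nonlinear equation with this kernel, we prove stability and generic local convergence to the target, up to rotation (Theorem 1). The targets covered are dense among positive smooth densities (Corollary 1).

Section II formulates the problem, Section III constructs the kernel, and Section IV proves convergence. Section V discusses limitations.

## II. Mathematical Framework and Problem Formulation

### A. Microscopic and mean-field models

Integrals over $\mathbb S^1=\mathbb R/2\pi\mathbb Z$, including convolutions, are taken with respect to $\mathrm dx/2\pi$. We write $e_k=e^{\mathrm ikx}$, $\langle f,g\rangle=\int\bar fg$, and $\hat f_k=\langle e_k,f\rangle$. The norm of the Sobolev space $H^r$ is $\|\cdot\|_r$. For an integer $s\ge2$, let $\mathcal D^s$ be the set of positive $\rho\in H^s$ with $\int\rho=1$.

The mean-field model of the agent dynamics $\dot x_i=N^{-1}\sum_jK(x_i-x_j)$ is

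$$\partial_t\rho+\partial_x(\rho v)=0,\qquad v=K*\rho. \tag{1}$$

We call $K$ *admissible* if

$$K=\Lambda K^{\rm C}+K^{\rm P},\qquad K^{\rm C}(x)=\pi-x\ \text{ on }(0,2\pi), \tag{2}$$

where $\Lambda\ge0$ and $K^{\rm P}$ is a real trigonometric polynomial. The bounded kernel $K^{\rm C}$ is Coulomb repulsion on the ring.

The *gains* $G_k=\mathrm ik\hat K_k$ satisfy $G_{-k}=\bar G_k$ and equal $\Lambda$ for large $|k|$. We denote the corresponding Fourier multiplier by $G$. Mode $k$ is attractive if $\operatorname{Re}G_k<0$. The kernel is *reciprocal* if it is odd, in which case the gains are real.

We solve (1) in Lagrangian variables, in which the Coulomb force is affine, as in [15]. Write $\rho$ as the image of the uniform density under $X(\vartheta)=\vartheta+h(\vartheta)$, with $h$ periodic. Then $X^{-1}(x)-x$ has derivative $\rho-1$ and mean $-\int h$. Inversion is continuous on $H^{s+1}$ diffeomorphisms [16]. Hence $h\mapsto(\rho,\int h)$ is a homeomorphism from $\{h\in H^{s+1}:X'>0\}$ onto $\mathcal D^s\times\mathbb R$. The equation $\dot X=v\circ X$ reads

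$$\dot h=\Lambda\Big(\int h-h\Big)+\sum_k\hat K^{\rm P}_k\,e^{\mathrm ikX}\int e^{-\mathrm ikX}. \tag{3}$$

This is a smooth ordinary differential equation on $H^{s+1}$. Its last term is $v^{\rm P}(t,X)$, where $v^{\rm P}$ is a trigonometric polynomial with bounded coefficients, so solutions exist for all times. Since $\dot X'=\Lambda(1-X')+\partial_xv^{\rm P}(t,X)X'$, positivity of $X'$ persists for $t\ge0$. Thus (1) defines a continuous global semiflow on $\mathcal D^s$, and smooth data stay smooth.

### B. Problem formulation

Let $p$ be the target. As in [1], $K$ is an equilibrium kernel if $K*p=0$. Equation (1) commutes with rotations, so the appropriate goal is convergence to

$$\mathcal O=\{p(\cdot-x_0):x_0\in\mathbb S^1\}.$$

**Proposition 1 (Obstructions).** *Let $p\in\mathcal D^s$ be non-uniform, and let $K$ be an admissible equilibrium kernel.*

*(a) Every neighborhood of $p$ contains equilibria outside $\mathcal O$.*

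*(b) If $K$ is reciprocal or has no attractive mode, every neighborhood of $p$ contains a nonempty open set of initial densities whose solutions do not converge to $\mathcal O$ in $H^s$.*

*Proof.* We have $\hat K_k\hat p_k=0$ for all $k$, and in particular $\hat K_0=0$. Hence $p_\epsilon=(1-\epsilon)p+\epsilon$ is an equilibrium, which proves (a).

Along solutions,

$$\frac{\mathrm d}{\mathrm dt}\int\rho\log\rho=\int\rho'v=-\sum_k\operatorname{Re}G_k\,|\hat\rho_k|^2.$$

If no mode is attractive, the open set $\{\int\rho\log\rho<\int p\log p\}$ is therefore not attracted to $\mathcal O$. By strict convexity, it contains $p_\epsilon$ for small $\epsilon>0$.

Suppose instead that $K$ is odd and $G_n<0$ for some $n$, so that $\hat p_n=0$. The energy $\mathcal E=\sum_{k\ne0}G_k|\hat\rho_k|^2/k^2$ vanishes on $\mathcal O$ and satisfies $\dot{\mathcal E}=-2\int\rho v^2$. The open set $\{\mathcal E<0\}$ is thus not attracted, and it contains $p+\epsilon\cos nx$. ∎

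Let $\mathcal T$ be the space of real trigonometric polynomials of degree at most $d$, where $d\ge1$, and let $\mathcal T_0$ be its subspace of mean zero. From now on, $p\in\mathcal T$ is positive, has unit mass, and satisfies

$$\hat p_1\ne0,\qquad \hat p_1\hat p_k\overline{\hat p_{k+1}}\notin\mathbb R\quad(1\le k<d). \tag{4}$$

This condition is open and dense. For $z\in\mathcal T$ of unit mass near $\mathcal O$, the functions

$$R_k=|\hat z_k|^2\quad(1\le k\le d),\qquad \theta_k=\arg\big(\hat z_1\hat z_k\overline{\hat z_{k+1}}\big)\quad(1\le k<d)$$

are coordinates for $z$ modulo rotations. Their differentials at $p$ form a basis of the dual of the *shape space* $\mathcal S=\mathcal T_0/\mathbb Rp'$, which has dimension $2d-1$. We identify $\mathcal S$ with the orthogonal complement of $p'$ in $\mathcal T_0$.

We only use admissible kernels with $\Lambda>0$ and $\hat K_k=0$ for $|k|\le d$. Every density in $\mathcal T$ is then an equilibrium.

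### C. Mean density and displacement

Let $P$ be the projection onto the modes $|k|\le d$, and set $\mathcal H^r=(I-P)H^r$. For positive $z\in\mathcal T$, define $T_z\zeta=(I-P)(z\zeta)$. This operator is positive definite on $\mathcal H^0$ and invertible on each $\mathcal H^r$. By the inverse function theorem,

$$\rho=z-(z\zeta)',\qquad z\in1+\mathcal T_0,\quad\zeta\in\mathcal H^{s+1},$$

defines smooth coordinates near $\mathcal O$. In these coordinates,

$$v=A_z\zeta,\qquad A_z=-GT_z.$$

Set $J=zv-(z\zeta)'v-z\dot\zeta-\dot z\zeta$. Equation (1) says that $\dot z=-J'$. Hence $J\in\mathcal T$, and

$$\dot z=-J',\qquad \dot\zeta=A_z\zeta-\frac{J-J'\zeta+(z\zeta)'v}{z}. \tag{5}$$

The last fraction is annihilated by $P$. The map $J\mapsto P(J/z)$ is positive definite on $\mathcal T$, so this constraint determines $J$ as a smooth function of $z$ and of small $\zeta\in\mathcal H^1$. Moreover, $J=O(\|\zeta\|_1^2)$. We write $\mathcal B(\zeta)$ for the quadratic part of $\dot\zeta$.

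At $z=p$, the quadratic part of $\dot z$ is $\mathsf D[-(p\zeta)'v/p]$, where

$$\mathsf Du=-J',\qquad J\in\mathcal T,\qquad P(J/p)=Pu.$$

We have $\mathsf D1=-p'$, which is an infinitesimal rotation. Also, $\mathsf D$ is an automorphism of $\mathcal T_0$. Indeed, if $u\in\mathcal T_0$ and $\mathsf Du=0$, then $u$ is a multiple of $P(1/p)$, whose mean is nonzero.

### D. Growth rates and drifts of waves

The operator $A_z$ differs from multiplication by $-\Lambda z$ by a finite-rank operator with values in the trigonometric polynomials. Outside the negative interval $-\Lambda z(\mathbb S^1)$, its spectrum therefore consists of isolated eigenvalues of finite multiplicity, with smooth generalized eigenfunctions. This part of the spectrum is the same on every $\mathcal H^r$.

Let $\lambda$ be a simple isolated eigenvalue of $A_p$, and choose nonzero $\xi,\chi$ with $-GT_p\xi=\lambda\xi$ and $-\bar GT_p\chi=\bar\lambda\chi$. Then $T_p\chi$ is an adjoint eigenfunction. The spectral coordinate $a$ along $\xi$ thus satisfies

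$$a(\zeta)=\frac{\langle\chi,p\zeta\rangle}{\langle\chi,p\xi\rangle},\qquad a(\mathcal B(\zeta))=-\frac{\langle\chi,(p\zeta)'A_p\zeta\rangle}{\langle\chi,p\xi\rangle}, \tag{6}$$

where the second identity uses $\chi\perp\mathcal T$.

We call the eigenfunction a *wave* if $\lambda=\mathrm i\omega$ with $\omega>0$. First-order perturbation gives the differential of its growth rate $\operatorname{Re}\lambda(z)$ at $p$:

$$\ell(\eta)=\operatorname{Re}\Big[\mathrm i\omega\,\frac{\langle\chi,\eta\xi\rangle}{\langle\chi,p\xi\rangle}\Big],\qquad\eta\in\mathcal T_0. \tag{7}$$

Eigenvalues are invariant under rotation of $z$, so $\ell\in\mathcal S^*$. For $\zeta=a\xi+\bar a\bar\xi$, the coefficient of $|a|^2$ in $\dot z$ is the *drift*

$$b=\mathsf Du,\qquad u=-2\omega\operatorname{Im}(\bar\xi\xi'),\qquad \hat u_k=-\omega\sum_{k'}(2k'+k)\,\overline{\hat\xi_{k'}}\,\hat\xi_{k'+k}. \tag{8}$$

## III. Design of the Equilibrium Kernel

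We construct $m=2d$ waves. Their forms $\ell_j$ will be the vertices of a simplex surrounding the origin of $\mathcal S^*$, so that every small shape error destabilizes some wave. Each wave detects the error through a damped resonator whose frequency depends on the shape. Its sidebands set its drift, and its second harmonic limits its amplitude.

### A. Resonators

For a finite set $E\subset\mathbb Z$, let $T_E(z)=(\hat z_{k-k'})_{k,k'\in E}$. This matrix is positive definite for positive $z$. Let $\mu_E(z)$ be its largest eigenvalue, and let $\varphi$ be a corresponding unit eigenvector at $z=p$, extended by zero outside $E$.

We use the sets $E_k=\{0,1,k+1\}$ for $1\le k<d$, and the set $E_*$ that starts at $0$ and has successive gaps $1,d,2,d,\dots,d,d$.

**Lemma 1.** *For each of these sets, $T_E(p)$ has simple eigenvalues and $\varphi$ has no zero entry on $E$. Moreover, at $p$:*

*(a) $\mathrm d\mu_{E_k}$ is a nonzero multiple of $\mathrm d\theta_k$ plus a combination of $\mathrm dR_1,\dots,\mathrm dR_d$.*

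*(b) $\mathrm d\mu_{E_*}$ is a combination of $\mathrm dR_1,\dots,\mathrm dR_d$ with all coefficients positive. For this set, $\bar\varphi_{k'}\varphi_{k'+k}/\hat p_k$ is real for all $k'$ and $1\le k\le d$.*

*Proof.* Let $T=T_{E_k}(p)$, and list its indices in any order as $a,b,c$. Suppose that an eigenvector $f$ has $f_a=0$. Row $a$ gives $f_c/f_b=-T_{ab}/T_{ac}$, and row $b$ shows that $T_{bc}f_c/f_b$ is real. Then $T_{ab}T_{bc}T_{ca}$ is real, contrary to (4). A multiple eigenvalue would have an eigenvector with a zero entry, so all eigenvalues are simple.

The characteristic equation is

$$(\mu-1)^3-(\mu-1)(R_1+R_k+R_{k+1})=2\sqrt{R_1R_kR_{k+1}}\cos\theta_k.$$

Since $\sin\theta_k\ne0$ at $p$, differentiation gives (a).

In $E_*$, any two successive gaps sum to more than $d$. Thus $T_{E_*}(p)$ is tridiagonal with nonzero off-diagonal entries, and its eigenvalues are simple. A diagonal unitary conjugation makes these entries positive. By the Perron–Frobenius theorem, $\varphi$ has no zero entry, and $\bar\varphi_{k'}\varphi_{k'+k}$ is a positive multiple of $\hat p_k$ for each gap $(k',k'+k)$. That gap contributes a positive multiple of $\mathrm dR_k$ to $\mathrm d\mu_{E_*}$. Every length $1,\dots,d$ occurs, which proves (b). ∎

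### B. Layout of the gains

Assign each $E_k$ to two waves, and assign $E_*$ to the remaining two. Let $E^{(j)}$ be the set assigned to wave $j$, and put $\mu_j=\mu_{E^{(j)}}(p)$. For a large integer $L$, define

$$n_j=3^jL,\qquad F_j=n_j+2d+E^{(j)}.$$

The sets $\{n_j\}$, $\{2n_j\}$, $F_j$, and their negatives are called *blocks*. The distance from $n_j$ to $F_j$ is $2d$, and likewise for their negatives. Fix $L>2d$ so large that all other distances between blocks exceed $2d$. Modes $|k|>d$ outside the blocks are called *weak*.

For $k>d$, set

$$G_k=\begin{cases}\Gamma_j,&k=n_j,\\ \Gamma_j^\sharp,&k=2n_j,\\ -(\mathrm i\omega_j-\varepsilon\Delta_j)/\mu_j,&k\in F_j,\\ \varepsilon^2g_k,&k\text{ weak}.\end{cases} \tag{9}$$

Here $\operatorname{Re}\Delta_j>0$ and $\operatorname{Re}g_k>0$. We take $g_k=1$ except at the *sidebands* $0<|k-n_j|\le d$. Negative modes are defined by conjugation. The resulting kernel is admissible, with $\Lambda=\varepsilon^2$.

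The base values are $\varepsilon=0$, $\Gamma_j=-\mathrm i\omega_j$, and $\Gamma_j^\sharp=-2\mathrm i\omega_j$. At these values, the blocks of wave $j$ have eigenvalues $\pm\mathrm i\omega_j$, $\pm2\mathrm i\omega_j$, and $\pm\mathrm i\omega_j\mu'/\mu_j$, where $\mu'$ ranges over the eigenvalues of $T_{F_j}(p)$. Fix positive, rationally independent $\omega_1,\dots,\omega_m$ such that these lists are disjoint for different $j$.

We now fix $j$ and omit it from the notation. Consider the eigenvalue equations with row $n$ removed:

$$\hat\xi_n=1,\qquad G_k\widehat{(p\xi)}_k=-\mathrm i\omega\,\hat\xi_k\quad(|k|>d,\ k\ne n). \tag{10}$$

Define $\xi^\sharp$ in the same way, with $n$ replaced by $2n$ and $\mathrm i\omega$ by $2\mathrm i\omega-\sigma$, where $\sigma$ is a small real parameter. Define $\chi$ and $\chi^\sharp$ by conjugating the gains and the eigenvalue in these two problems.

With $\ell$ and $u$ given by (7) and (8), put

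$$\tilde\ell=\varepsilon^{-2}\ell,\qquad\tilde u=\varepsilon^{-2}\Big(Pu-\int u\Big).$$

Regard $\varphi$ as a function with Fourier coefficients $\varphi_k$ supported on $F$, and set

$$\varrho=\frac{g_{n+d}}{\Delta},\qquad\tau=-\frac{\hat p_d^{\,2}\,\bar\varphi_{n+2d}}{\mu}\ne0,\qquad\Phi_k=\sum_{k'}(2k'+k)\bar\varphi_{k'}\varphi_{k'+k}.$$

**Lemma 2.** *Near the base values, for small $\sigma$ and $\varepsilon\ne0$, these four problems have unique solutions. The solutions, as well as $\tilde\ell$ and $\tilde u$, extend smoothly in all parameters to $\varepsilon=0$. There, $\xi=\chi=e_n$, $\xi^\sharp=\chi^\sharp=e_{2n}$, and*

$$\tilde\ell=\gamma\,\mathrm d\mu-\sum_{k=1}^dq_k\,\mathrm dR_k,\qquad\gamma=-\omega|\tau|^2\operatorname{Im}(\varrho^2),\qquad q_k=\operatorname{Re}(g_{n+k}+g_{n-k}), \tag{11}$$

$$\hat{\tilde u}_k=-\mathrm i\hat p_k\big[(2n+k)g_{n+k}-(2n-k)\bar g_{n-k}\big]-\omega|\tau\varrho|^2\Phi_k\qquad(1\le k\le d). \tag{12}$$

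*In addition, $\widehat{(p\xi)}_n$ and $\widehat{(p\xi^\sharp)}_{2n}$ equal $1+O(\varepsilon^2)$.*

*Proof.* Substitute $\xi=e_n+\varepsilon B\varphi+\varepsilon^2\psi$ into (10), with $B\in\mathbb C$ and $\psi\perp e_n,\varphi$. After division by $\varepsilon^2$, the equations become

$$\begin{aligned}
g_k\widehat{(p\xi)}_k+\mathrm i\omega\hat\psi_k&=0&&\text{on weak modes},\\
\Delta B\varphi_k+G_k\widehat{(p\psi)}_k+\mathrm i\omega\hat\psi_k&=0&&\text{on }F,\\
G_k\widehat{(p\psi)}_k+\mathrm i\omega\hat\psi_k&=0&&\text{on blocks other than }F,\{n\}.
\end{aligned}$$

This is a bounded linear system for $(B,\psi)\in\mathbb C\times\mathcal H^r$ that depends smoothly on the parameters. At $\varepsilon=0$, it is block triangular with invertible diagonal blocks:

- On weak modes, the diagonal block is $\mathrm i\omega I$.
- On $F$, it is $(B,\psi_F)\mapsto\Delta B\varphi+\mathrm i\omega(I-T_F/\mu)\psi_F$. This is invertible because $\mu$ is simple.
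- The other blocks are invertible by the choice of frequencies.

Uniqueness and smoothness follow.

At $\varepsilon=0$, the weak rows give $\hat\psi_k=(\mathrm i/\omega)g_k\hat p_{k-n}$. The only sideband that couples to $F$ is $n+d$, and it couples only to $n+2d$. Projecting the rows in $F$ onto $\varphi$ gives $B=\tau\varrho$. For $\chi$, the corresponding values are $-(\mathrm i/\omega)\bar g_k\hat p_{k-n}$ and $\tau\bar\varrho$.

For $\eta\in\mathcal T_0$, we have $\langle e_n,\eta e_n\rangle=\langle e_n,\eta\varphi\rangle=0$. Therefore,

$$\langle\chi,\eta\xi\rangle=\varepsilon^2\Big[|\tau|^2\varrho^2\langle\varphi,\eta\varphi\rangle+\frac{\mathrm i}{\omega}\sum_{0<|k|\le d}g_{n+k}\,2\operatorname{Re}\big(\overline{\hat p_k}\hat\eta_k\big)\Big]+O(\varepsilon^3).$$

Since $\langle\varphi,\eta\varphi\rangle=\mathrm d\mu(\eta)$ and $\langle\chi,p\xi\rangle=1+O(\varepsilon^2)$, this gives (11).

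For $1\le k\le d$, the sum in (8) starts at order $\varepsilon^2$. Its leading terms come from $k'=n$, from $k'=n-k$, and from pairs in $F$. They give (12).

For $\xi^\sharp$ and $\chi^\sharp$, substitute $e_{2n}+\varepsilon^2\psi$. No remaining block has the eigenvalue $2\mathrm i\omega$, so the same argument applies without the term $B\varphi$. The last assertion follows from the two substitutions. ∎

### C. Tuning

Suppose that $\xi_j$ and $\xi_j^\sharp$ are eigenfunctions, with spectral coordinates $a_j$ and $a_j^\sharp$. Restrict $\zeta$ to the span of these functions and their conjugates. Let $\alpha_j$ be the coefficient of $\bar a_ja_j^\sharp$ in $a_j(\mathcal B(\zeta))$, and let $\beta_j$ be the coefficient of $a_j^2$ in $a_j^\sharp(\mathcal B(\zeta))$.

**Lemma 3.** *There is a smooth family of kernels of the form (9), indexed by $\sigma\in[0,\sigma_0]$, with the following properties.*

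*(P1) The numbers $\mathrm i\omega_j$, $2\mathrm i\omega_j-\sigma$, and their conjugates are simple eigenvalues of $A_p$. The rest of the spectrum lies in the open left half-plane.*

*(P2) There are forms $y_1,\dots,y_m$ that span $\mathcal S^*$ and sum to zero, and positive numbers $\kappa_0,\dots,\kappa_m$, all smooth in $\sigma$, such that*

$$2\ell_j=\kappa_jy_j,\qquad y_l(b_j)=\kappa_0\Big(\frac1m-\delta_{jl}\Big).$$

*(P3) At $\sigma=0$, $\operatorname{Re}(\alpha_j\beta_j)<0$ for every $j$.*

*Proof.* *Step 1: zero drift at $\varepsilon=0$.* Any real $\gamma$ in (11) is obtained from some $\varrho$ with $\operatorname{Re}\varrho>0$. Given $\varrho$, choose $g_{n+1},\dots,g_{n+d}$ real and positive, and set $\Delta=g_{n+d}/\varrho$. Solve $\tilde u=0$ for the lower sidebands. By (12),

$$\operatorname{Re}g_{n-k}=\frac{(2n+k)g_{n+k}+\omega|\tau\varrho|^2\operatorname{Im}(\Phi_k/\hat p_k)}{2n-k}.$$

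Thus every vector $q=(q_1,\dots,q_d)$ with sufficiently large entries is attained with $\operatorname{Re}g_{n\pm k}>0$. For the resonator $E_*$, the imaginary part above vanishes by Lemma 1(b). In that case every positive $q$ is attained, whatever the value of $\gamma$.

*Step 2: a simplex of growth rates.* For $1\le k\le d$, let $q^{(k)}$ have entries $q_*+q_{**}\delta_{kk'}$. Choose the waves as follows.

- For $k<d$, the two waves with resonator $E_k$ have $\gamma=\pm1$ and $q=q^{(k)}$.
- One wave with resonator $E_*$ has $\gamma=0$ and $q=q^{(d)}$.
- The other has $q=(1,\dots,1)$, with $\gamma$ so large that its form (11) has a positive coefficient on every $\mathrm dR_k$.

By Step 1, these choices are feasible for a fixed large $q_*$ and all $q_{**}\ge0$.

The two forms in the first item sum to $-2q^{(k)}\cdot\mathrm dR$, and the form in the second is $-q^{(d)}\cdot\mathrm dR$. For large $q_{**}$, the vectors $q^{(k)}$ are a basis, and the coefficient vector of the last form has positive coordinates in this basis. Hence

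$$\sum_j\varkappa_j\tilde\ell_j=0,\qquad\varkappa_j>0,\qquad\sum_j\varkappa_j=1.$$

By Lemma 1(a), the $\tilde\ell_j$ span $\mathcal S^*$. Since $m=\dim\mathcal S+1$, both properties persist for nearby parameters, with smooth $\varkappa_j$. Set $y_j=\varkappa_j\tilde\ell_j$, and define $f_j\in\mathcal S$ by $y_l(f_j)=1/m-\delta_{jl}$.

*Step 3: exact tuning.* Introduce a small parameter $\nu$, and impose for every $j$

$$\Gamma_j\widehat{(p\xi_j)}_{n_j}=-\mathrm i\omega_j,\qquad\Gamma_j^\sharp\widehat{(p\xi_j^\sharp)}_{2n_j}=\sigma-2\mathrm i\omega_j,\qquad\mathsf D\tilde u_j=\nu f_j. \tag{13}$$

The unknowns are $\Gamma_j$, $\Gamma_j^\sharp$, and $g_{n_j-1},\dots,g_{n_j-d}$. At $\varepsilon=\nu=\sigma=0$, the system reduces to $\Gamma_j=-\mathrm i\omega_j$, $\Gamma_j^\sharp=-2\mathrm i\omega_j$, and $\mathsf D\tilde u_j=0$. By (12), this is an invertible real-affine system in the unknowns. The implicit function theorem gives a smooth solution for small $(\varepsilon,\nu,\sigma)$.

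The first two equations restore the omitted rows, so $\xi_j$ and $\xi_j^\sharp$ are eigenfunctions. The operator $-\bar GT_p$ is similar to $A_p^*$ and thus has the conjugate eigenvalues. By uniqueness in Lemma 2, its corresponding eigenfunctions are multiples of $\chi_j$ and $\chi_j^\sharp$. The third equation gives $b_j=\nu\varepsilon^2f_j$ modulo $p'$. Once (P1) is established, (P2) therefore holds with $\kappa_0=\nu\varepsilon^2$.

*Step 4: the remaining spectrum.* Let $\sigma=0$ and $\varepsilon>0$. By (13) and Lemma 2, $G=G^0+O(\varepsilon^2)$. Here $G^0$ vanishes on weak modes, has the base values at $\pm n_j$ and $\pm2n_j$, and agrees with $G$ on $\pm F_j$.

The operator $-G^0T_p$ is normal for the inner product $\langle\cdot,T_p\,\cdot\rangle$. Indeed, $G^0$ is constant on each block, and blocks are more than $d$ apart. The eigenvectors of the block submatrices of $T_p$, extended by zero, are therefore mutually orthogonal eigenfunctions of $-G^0T_p$. This operator vanishes on their orthogonal complement.

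Its spectrum consists of $0$, the simple eigenvalues $\pm\mathrm i\omega_j$ and $\pm2\mathrm i\omega_j$, and the numbers $(\mathrm i\omega_j-\varepsilon\Delta_j)\mu'/\mu_j$ with their conjugates. The last group has real parts at most $-c\varepsilon$, for some $c>0$.

By normality, the spectrum of $A_p$ lies within $C\varepsilon^2$ of this set, and isolated groups retain their multiplicities. Hence $\pm\mathrm i\omega_j$ and $\pm2\mathrm i\omega_j$ are simple. Any other spectral point $\lambda$ with $\operatorname{Re}\lambda\ge0$ is an eigenvalue with $|\lambda|\le C\varepsilon^2$.

Suppose that such a $\lambda$ exists, with eigenfunction $\xi$, and put $f=T_p\xi$. From $Gf=-\lambda\xi$ we get $|\hat f_k|\le C\varepsilon^2\|f\|_0$ on the blocks. Consequently,

$$0\ge-\operatorname{Re}\lambda\,\langle T_p\xi,\xi\rangle=\sum_k\operatorname{Re}G_k\,|\hat f_k|^2\ge(c\varepsilon^2-C\varepsilon^4)\|f\|_0^2.$$

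This is impossible for small $\varepsilon$, which proves (P1) at $\sigma=0$.

*Step 5: the second harmonic.* At $\sigma=0$, (6) and Lemma 2 give, as $\varepsilon\to0$,

$$\beta_j\to-(\mathrm in_j)(\mathrm i\omega_j)=n_j\omega_j,$$

$$\alpha_j\to-(2\mathrm in_j)(-\mathrm i\omega_j)-(-\mathrm in_j)(2\mathrm i\omega_j)=-4n_j\omega_j.$$

Thus (P3) holds for small $\varepsilon$. Fix small $\varepsilon,\nu>0$. By upper semicontinuity of the spectrum, (P1) persists for small $\sigma\ge0$. ∎

## IV. Stability Analysis

We use the kernels of Lemma 3 with $\sigma>0$. The only neutral eigenvalues of $A_p$ are then $\pm\mathrm i\omega_j$.

For $z$ near $\mathcal O$, let $\lambda_j(z)$ and $\xi_j(z)$ continue these eigenvalues and their eigenfunctions. Rotations act freely near $\mathcal O$ because $\hat p_1\ne0$, so we can choose $\xi_j(z)$ to rotate with $z$. Decompose

$$\zeta=\sum_j\big(a_j\xi_j(z)+\overline{a_j\xi_j(z)}\big)+w,$$

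with $w$ in the stable spectral subspace of $A_z$ complementary to these modes. Let $b_j(z)$ be the coefficient of $|a_j|^2$ in $\dot z$. The functions $\lambda_j$ and $b_j$ are smooth in $(z,\sigma)$ up to $\sigma=0$.

Throughout this section, $r=s+1\ge3$ and $\|\zeta\|=\|\zeta\|_r$. We derive differential inequalities for smooth solutions. Their integrated forms extend to data in $\mathcal D^s$ by continuous dependence.

### A. Reduced dynamics

The next lemma is a Poincaré normal form computation [17]. We apply it to finitely many observables, which accommodates the loss of one derivative in (5).

**Lemma 4.** *For each small $\sigma>0$, there are smooth functions $\tilde z=z+O(\|\zeta\|^2)\in1+\mathcal T_0$ and $\tilde a_j=a_j+O(\|\zeta\|^2)$ near $\mathcal O$ such that*

$$\dot{\tilde z}=\sum_jb_j(\tilde z)|\tilde a_j|^2+O(\|\zeta\|^4), \tag{14}$$

$$\dot{\tilde a}_j=\tilde a_j\Big(\lambda_j(\tilde z)+\sum_l\Theta_{jl}(\tilde z)|\tilde a_l|^2\Big)+O(\|\zeta\|^4). \tag{15}$$

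*The remainders may depend on $\sigma$. The functions $\Theta_{jl}$ are smooth and rotation invariant, and*

$$\Theta_{jl}(p)=\delta_{jl}\,\frac{\alpha_j\beta_j}{\sigma}+O(1)\qquad(\sigma\to0). \tag{16}$$

*Proof.* On bounded homogeneous polynomials $Q(\zeta)$ on $\mathcal H^1$ or $\mathcal H^2$, define $\mathcal LQ=DQ(\zeta)A_z\zeta$. Each such polynomial is the sum of a polynomial in $a,\bar a$ and one that vanishes when $w=0$.

On the first summand, $\mathcal L$ is diagonal in the monomials. On the second, $Q\circ e^{tA_z}$ decays exponentially, uniformly for $z$ near $\mathcal O$. Both $\mathcal L$ and $\mathcal L-\lambda_j$ are therefore invertible on the second summand.

By rational independence of the frequencies, the only resonant monomials of degree two or three are $|a_l|^2$ for $\mathcal L$ and $a_j|a_l|^2$ for $\mathcal L-\lambda_j$. On polynomials without these monomials, the inverses exist and are smooth in $z$.

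Expand (5) in $\zeta\in\mathcal H^1$, with subscripts indicating degree:

$$\dot z=Z_2+Z_3+O(\|\zeta\|^4),\qquad\dot a_j=\lambda_ja_j+N_2+N_3+O(\|\zeta\|^4).$$

Here $N_2=a_j(\mathcal B)$, and $N_3$ includes the contribution of the dependence of $a_j$ on $z$. Set $\tilde z=z+Q_2+Q_3$ and $\tilde a_j=a_j+U_{j,2}+U_{j,3}$. The corrections are the solutions without resonant monomials of

$$\begin{aligned}
\mathcal LQ_2&=-Z_2+\sum_lb_l|a_l|^2,\\
(\mathcal L-\lambda_j)U_{j,2}&=-N_2,\\
\mathcal LQ_3&=-Z_3-DQ_2\,\mathcal B+2\sum_lb_l\operatorname{Re}(\bar a_lU_{l,2}),\\
(\mathcal L-\lambda_j)U_{j,3}&=-N_3-DU_{j,2}\,\mathcal B+a_j\,\mathrm d\lambda_j(Q_2)+\sum_l\Theta_{jl}\,a_j|a_l|^2.
\end{aligned}$$

The numbers $\Theta_{jl}$ are chosen to cancel the resonant terms in the last line.

The quadratic corrections are bounded on $\mathcal H^1$. Since $\mathcal B$ loses one derivative, the cubic corrections are bounded on $\mathcal H^2$. Differentiating along (5) gives (14) and (15), with remainders $O(\|\zeta\|_3^4)$. The construction commutes with rotations.

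It remains to prove (16). Since $Q_2$ contains no monomial $|a_l|^2$, the number $\Theta_{jl}$ is the coefficient of $a_j|a_l|^2$ in $N_3+DU_{j,2}\,\mathcal B$. The polynomial $N_3$ stays bounded as $\sigma\to0$.

At $z=p$, repeat the splitting above with the coordinates $a_l^\sharp$ included. The only way to write $\omega_j$ as a sum of two of the numbers $\pm\omega_l,\pm2\omega_l$ is $2\omega_j-\omega_j$. On quadratic polynomials, $\mathcal L-\mathrm i\omega_j$ therefore multiplies $\bar a_ja_j^\sharp$ by $-\sigma$ and has a uniformly bounded inverse on the complementary invariant subspace. Hence

$$U_{j,2}=\frac{\alpha_j}{\sigma}\,\bar a_ja_j^\sharp+O(1).$$

On the neutral subspace, where $a_j^\sharp=0$, it follows that

$$DU_{j,2}\,\mathcal B=\frac{\alpha_j}{\sigma}\,\bar a_j\,a_j^\sharp(\mathcal B)+O(1).$$

The first term contains $a_j|a_l|^2$ only when $l=j$, and then with coefficient $\alpha_j\beta_j/\sigma$. ∎

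### B. A Lyapunov function

Extend each form $y_j$ to the affine function of the coordinates $(R,\theta)$ that vanishes at $p$ and has differential $y_j$ there. These functions are rotation invariant and sum to zero. From now on, $y_j$ denotes the value at $\tilde z$. We also set

$$I_j=\kappa_0|\tilde a_j|^2,\qquad I=\sum_jI_j.$$

**Lemma 5.** *If $\sigma>0$ is small enough, independently of $s$, there are a constant $c>0$ and a continuous function $V$ near $\mathcal O$ in $\mathcal D^s$ such that $V=0$ on $\mathcal O$, $V\ge c\operatorname{dist}_{H^s}(\rho,\mathcal O)^4$, and*

$$\dot V\le-c\big(|y|^2I+\|\zeta\|^4\big). \tag{17}$$

*Proof.* We first control $w$. By (5),

$$\dot w=A_zw-vw'+O(\|\zeta\|^2)\quad\text{in }H^r.$$

The Leibniz rule and one integration by parts give $\langle\partial^rw,\partial^r(vw')\rangle=O(\|\zeta\|^3)$. The structure of $A_z$ and interpolation give

$$\langle\partial^rw,\partial^rA_zw\rangle\le-c\|\partial^rw\|_0^2+C\|w\|_0^2.$$

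The function $W_0=\int_0^\infty\|e^{tA_z}w\|_0^2\,\mathrm dt$ is smooth in $(z,\zeta)$ and satisfies $\dot W_0=-\|w\|_0^2+O(\|\zeta\|^3)$. For large $C'$, the function $W=\|\partial^rw\|_0^2+C'W_0$ therefore satisfies

$$\dot W\le-c_\sigma W+C_\sigma\|\zeta\|^3,\qquad c_\sigma\|\zeta\|^2\le I+W\le C_\sigma\|\zeta\|^2. \tag{18}$$

Next, Lemma 4 and (P2) yield

$$\dot y_l=\sum_jI_j\Big(\frac1m-\delta_{jl}+O(|y|)\Big)+O_\sigma(\|\zeta\|^4),$$

$$\dot I_j=I_j\Big(\kappa_jy_j+O(|y|^2)+\frac2{\kappa_0}\sum_l\operatorname{Re}\Theta_{jl}(p)\,I_l\Big)+O_\sigma\big((|y|+\|\zeta\|)\|\zeta\|^4\big).$$

The remainders without a subscript come from $b_j$ and $\lambda_j$. Their constants are independent of $\sigma$ and $s$.

For a constant $M>0$, define

$$V=\sum_j\Big(\frac{y_j^2}{2}-\frac{My_j^3}{3}+\frac{1-My_j}{\kappa_j}\,I_j\Big)+W^2$$

on a neighborhood where $M|y|\le1/2$. The lower bound on $V$ follows from (18) and from $\operatorname{dist}_{H^s}(\rho,\mathcal O)\le C_\sigma(|y|+\|\zeta\|)$.

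Since $\sum_ly_l=0$, the leading coefficient of $I_j$ in $\dot V$ is

$$\sum_l(y_l-My_l^2)\Big(\frac1m-\delta_{jl}\Big)+(1-My_j)y_j=-\frac Mm|y|^2.$$

The terms $O(|y|)$ and $O(|y|^2)$ change this coefficient by at most $C|y|^2$. Differentiating the factors $1-My_j$ contributes at most $CMI^2$, up to higher-order terms. By (16) and (P3), the terms containing $\Theta_{jl}$ contribute at most $-(c/\sigma-C)I^2$. Altogether,

$$\dot V\le-\Big(\frac Mm-C\Big)|y|^2I-\Big(\frac c\sigma-C-CM\Big)I^2-c_\sigma W^2+C_{\sigma,M}(|y|+\|\zeta\|)\|\zeta\|^4,$$

where $c$ and $C$ are independent of $M$, $\sigma$, and $s$.

Choose $M$ so that the first bracket exceeds one. Then choose $\sigma$ so that the second does. By (18), the last term is absorbed on a sufficiently small neighborhood of $\mathcal O$, which proves (17). ∎

### C. Generic convergence

The final lemma follows the familiar argument that generic trajectories avoid unstable equilibria, as in [18]. Recall that a set is *meager* if it is a countable union of nowhere dense sets.

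**Lemma 6.** *Let $\mathcal Z$ be the set of positive densities $z\in\mathcal T$ for which $A_z$ has an eigenvalue with positive real part. The initial densities whose solutions converge in $H^s$ to a point of $\mathcal Z$, with $\int_0^\infty|\int\rho v|\,\mathrm dt<\infty$, form a meager set $\mathcal N\subset\mathcal D^s$.*

*Proof.* We have $\frac{\mathrm d}{\mathrm dt}\int h=\int\rho v$. For every initial $h$ in $\mathcal N\times\mathbb R$, the solution of (3) therefore converges in $H^{s+1}$ to an equilibrium $h_*$ with density $z\in\mathcal Z$.

The linearization of (3) at $h_*$ is multiplication by $-\Lambda z\circ X_*$ plus a finite-rank operator. It maps $\xi\circ X_*$ to $(A_z\xi)\circ X_*$ for $\xi\in\mathcal H^{s+1}$. Its spectrum in the open right half-plane is thus a nonempty finite set of eigenvalues.

Let $\Psi$ be the time-one map of (3), and split $H^{s+1}=Y^{\rm u}\oplus Y^{\rm cs}$ into unstable and center-stable subspaces. In an adapted norm, $D\Psi(h_*)$ expands $Y^{\rm u}$ by a factor greater than both one and its norm on $Y^{\rm cs}$.

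Consider two orbits in a small closed ball around $h_*$. If the unstable component of their difference is nonzero and dominates the other component, it continues to dominate and grows geometrically. Hence two points whose forward orbits stay in the ball cannot differ by a nonzero element of $Y^{\rm u}$. The set of such points is closed and has empty interior.

By separability, the interiors of countably many such balls cover all the equilibria $h_*$. Since $\Psi$ is a homeomorphism, the preimages of the corresponding sets under its iterates are nowhere dense. They cover $\mathcal N\times\mathbb R$, which is thus meager.

By the Kuratowski–Ulam theorem [19], a meager subset of a product of separable metric spaces has meager sections outside a meager set of parameters. Hence $\mathcal N$ is meager. ∎

**Theorem 1.** *Let $p$ be a positive trigonometric polynomial of degree $d\ge1$ and unit mass that satisfies (4). There is a time-independent admissible kernel $K$ with $K*p=0$ such that the following statements hold for (1) and every integer $s\ge2$.*

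*(a) The set $\mathcal O$ of rotations of $p$ is Lyapunov stable in $\mathcal D^s$.*

*(b) There are a neighborhood $\mathcal U$ of $\mathcal O$ in $\mathcal D^s$ and a meager set $\mathcal N$ such that every solution with $\rho(\cdot,0)\in\mathcal U\setminus\mathcal N$ satisfies*

$$\lim_{t\to\infty}\ \min_{x_0\in\mathbb S^1}\|\rho(\cdot,t)-p(\cdot-x_0)\|_s=0.$$

*(c) Every solution starting in $\mathcal U$ that does not converge to $\mathcal O$ converges to a linearly unstable equilibrium.*

*Proof.* Take the kernel of Lemma 3, with $\sigma$ as in Lemma 5. That lemma gives (a). It also gives a neighborhood $\mathcal U$ whose solutions remain where all the estimates above apply.

For such a solution, (17) and (18) show that $I+W$ is square integrable in time. Its derivative is bounded above, so $I+W\to0$, and hence $\|\zeta\|\to0$. Also, $V$ decreases to a limit $V_\infty\ge0$. If $V_\infty=0$, the solution converges to $\mathcal O$.

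Suppose that $V_\infty>0$. Then $|y|$ is eventually bounded away from zero, so (17) implies that $I$ is integrable. By (18), for large times,

$$\dot W\le-\tfrac12c_\sigma W+CI.$$

Thus $W$ and $\|\zeta\|^2$ are integrable. Since $\dot z=O(\|\zeta\|^2)$, the solution converges to an equilibrium $z_\infty\in\mathcal T$ with $y(z_\infty)\ne0$.

The coordinates $y_j(z_\infty)$ sum to zero, so one of them is at least $|y(z_\infty)|/m$. For this index, provided that $\mathcal U$ is small enough,

$$2\operatorname{Re}\lambda_j(z_\infty)=\kappa_jy_j+O(|y|^2)>0.$$

This proves (c).

Finally, $v\perp\mathcal T$, so $\int\rho v=\int(\rho-z)v=O(\|\zeta\|^2)$ is integrable in time. The initial density therefore belongs to the meager set of Lemma 6, which proves (b). ∎

By Proposition 1, the exceptional set in (b) cannot be removed for any admissible equilibrium kernel, and (b) fails for every reciprocal one.

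**Corollary 1.** *Let $s\ge2$, $\rho^{\rm d}\in\mathcal D^s$, and $\epsilon>0$. There are a density $p$ with $\|p-\rho^{\rm d}\|_s<\epsilon$ and a time-independent admissible kernel for which the conclusions of Theorem 1 hold near the rotations of $p$.*

*Proof.* The Fourier truncations of $\rho^{\rm d}$ have unit mass and converge in $H^s$, so they are eventually positive. An arbitrarily small change of their nonconstant coefficients ensures (4). ∎

## V. Conclusion

For a generic positive band-limited target on a ring, the freedom in the choice of an equilibrium kernel is enough to replace feedback locally. A fixed non-reciprocal kernel makes the target's shape the only nearby rest state without a growing mode. Waves excited by a shape error drive generic nearby densities toward the target, up to rotation, and then die out.

The result has three main limitations. First, it is local and qualitative. We have not estimated the size of the neighborhood or the rate of convergence, nor studied errors in the tuning conditions (13). Second, mirror-symmetric targets of degree at least two violate (4). These targets, and those with infinite spectrum such as the von Mises density in [1], are covered only through the approximation in Corollary 1. Third, the theorem concerns the noiseless mean-field equation. Its counterparts for finite populations and for higher-dimensional tori remain open.
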